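# A Short Analysis of the Re-scaled Perceptron Algorithm for Conic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Freund and Vempala proved that the re-scaled perceptron algorithm solves a feasible conic system $Ax\in\operatorname{int}K$ in $O(n\ln(1/\tau)+\ln(1/\delta))$ iterations with probability at least $1-\delta$, where $\tau$ is the width of the feasibility cone. We give a shorter, self-contained proof for the same algorithm, parameters and oracles. The effect of a re-scaling is read off from one vector identity, and the iteration bound follows from Markov's inequality for a power of the width. The resulting constants are smaller than the original ones.

*Key words:* Perceptron; Conic System; Re-scaling; Separation Oracle

## 1. Introduction

Let $A:X\to Y$ be a linear map between nonzero Euclidean spaces, with $\dim X=n\ge2$, and let $K\subset Y$ be a closed, convex, pointed cone with nonempty interior. We seek a solution of

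$$Ax\in\operatorname{int}K,\qquad x\in X, \tag{1}$$

and assume throughout that one exists. The difficulty of (1) is measured by the width $\tau_{\mathcal F}$ of the feasibility cone $\mathcal F=\{x:Ax\in K\}$.

The perceptron algorithm [12] needs at most $1/\tau_{\mathcal F}^2$ updates [9]. For linear inequalities, Dunagan and Vempala [4] made the dependence on the width logarithmic by re-scaling the space along random, nearly feasible directions. Belloni, Freund and Vempala [1] carried the method over to (1). Their main result, Theorem 5.1 of [1], states that with probability at least $1-\delta$ the algorithm finds a solution within

$$T=\max\Big\{4096\ln\frac1\delta,\ \ 139\,n\ln\frac1{32n\tau_{\mathcal F}}\Big\} \tag{2}$$

iterations, using $O(Tn^2)$ separation calls and $O(Tn^2\ln n)$ deep-separation calls.

Later simplifications were obtained by changing the algorithm. Peña and Soheili [10], Hoberg and Rothvoss [6], Dadush, Végh and Zambelli [3], and Ene et al. [5] build their re-scalings from violated constraints and measure progress by a volume or a determinant. These methods avoid deep separation, and several are faster, but their analyses do not concern the algorithm of [1]. Kaplan et al. [7] adapt the method of [4] to differential privacy, for linear inequalities. The only earlier proof of (2) that we know is the one in [1], which follows [4].

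Here we prove (2) by a shorter route and leave the algorithm unchanged. Section 2 collects definitions, and Section 3 recalls the perceptron bound. Section 4 states the algorithm and analyzes one re-scaling. Section 5 proves the theorem and compares the two proofs. We first describe the ideas informally.

As in [4, 1], we follow the width and move the center of the cone along the re-scaling direction $u$. A re-scaling turns the unit ball into an ellipsoid stretched along $u$. Our observation is that, after translation by $u$, every point of this ellipsoid is a point of the unit ball plus a multiple of $u$ between $0$ and $2$. Since $u$ is nearly feasible, adding such a multiple costs almost nothing, so the ellipsoid fits in the cone almost as easily as the ball does.

This estimate is too crude for the count of successes and failures used in [1]. We therefore credit each random start with its actual alignment with the center. Two moments of that alignment are enough to finish the proof.

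## 2. Preliminaries

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,r)$ for the closed ball with center $x$ and radius $r$. For an event $\mathcal E$, we abbreviate $\mathbb E[V\mathbf 1_{\mathcal E}]$ to $\mathbb E[V;\mathcal E]$.

### 2.2 Convex Cones

The cone $\mathcal F$ is closed and convex. If $x$ solves (1), then $x\in\operatorname{int}\mathcal F$ and $-x\notin\mathcal F$, so the following definition makes sense.

**Definition 2.1.** The *width* of $\mathcal F$ is $\tau_{\mathcal F}=\max\{r/\|x\|: x\ne0,\ B(x,r)\subset\mathcal F\}$. The *center* of $\mathcal F$ is a unit vector $z$ with $B(z,\tau_{\mathcal F})\subset\mathcal F$.

Let $\mathcal F^*=\{d:\langle d,x\rangle\ge0\text{ for all }x\in\mathcal F\}$, and let $\operatorname{ext}\mathcal F^*$ be the set of *unit* vectors on its extreme rays. The cone $\mathcal F^*$ is closed and pointed, so it is generated by its extreme rays, and its dual is $\mathcal F$ [11, Theorems 18.5 and 14.1]. Thus

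$$x\in\mathcal F\iff\langle d,x\rangle\ge0\ \text{ for all }d\in\operatorname{ext}\mathcal F^*. \tag{3}$$

Also, $z-\tau_{\mathcal F}d\in\mathcal F$ for every unit vector $d$, and hence

$$\langle d,z\rangle\ge\tau_{\mathcal F}\quad\text{for every unit vector }d\in\mathcal F^*. \tag{4}$$

### 2.3 Oracles

As in [1], the following two oracles are available for the current feasibility cone. When several answers are valid, any of them may be returned.

**Definition 2.2.** An *interior separation oracle*, given a point $x$ that does not solve (1), returns a unit vector $d\in\mathcal F^*$ with $\langle d,x\rangle\le0$.

**Definition 2.3.** A *deep-separation oracle* with parameter $\sigma>0$, given $x\neq0$, does one of the following:

- (I) it certifies that $\langle d,x\rangle\ge-\sigma\|x\|$ for all $d\in\operatorname{ext}\mathcal F^*$;
- (II) it returns a unit vector $d\in\mathcal F^*$ with $\langle d,x\rangle\le-\sigma\|x\|$.

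## 3. Perceptron Algorithm for a Conic System

The perceptron algorithm starts at $x=0$. While $x$ does not solve (1), it obtains $d$ from the interior separation oracle and replaces $x$ by $x+d$. The next lemma is Novikoff's argument [9].

**Lemma 3.1.** *If the perceptron algorithm makes $k\ge1$ updates, then $\tau_{\mathcal F}\le1/\sqrt k$.*

*Proof.* An update increases $\langle z,x\rangle$ by at least $\tau_{\mathcal F}$, by (4). It increases $\|x\|^2$ by $2\langle d,x\rangle+1\le1$. After $k$ updates, $k\tau_{\mathcal F}\le\langle z,x\rangle\le\|x\|\le\sqrt k$. $\square$

## 4. Re-scaled Conic Perceptron Algorithm

Table 1 restates the algorithm of [1].

> **Step 1.** Put $B=I$, $\sigma=1/(32n)$ and $L=\lfloor\sigma^{-2}\ln n\rfloor$.
>
> **Step 2.** Run the perceptron algorithm from $x=0$ until it finds a solution or has made $\sigma^{-2}$ updates.
>
> **Step 3.** If $Ax\in\operatorname{int}K$, return $Bx$.
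>
> **Step 4.**
> (a) Draw $x$ uniformly from the unit sphere, independently of the past.
> (b) Do the following up to $L$ times. Query the deep-separation oracle at $x$. On answer (I), go to Step 5. On answer (II), replace $x$ by $x-\langle d,x\rangle d$, and go back to (a) if the result is $0$.
> (c) Query the oracle once more. On answer (I), go to Step 5. On answer (II), go back to (a).
>
> **Step 5.** If $Ax\in\operatorname{int}K$, return $Bx$.
>
> **Step 6.** Put $u=x/\|x\|$ and $M=I+uu^T$. Replace $A$ by $AM$ and $B$ by $BM$, and go to Step 2.

*Table 1. The re-scaled perceptron algorithm. Steps 2–6 form one iteration.*

The current operator is always the original one composed with the invertible map $B$. Hence the system stays solvable, and any returned vector solves the original system. Step 6 replaces $\mathcal F$ by $M^{-1}\mathcal F$. The next lemma bounds the resulting change in width.

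**Lemma 4.1.** *Let $\mathcal F$ have width $\tau$ and center $z$. Let $u$ be a unit vector with $\langle d,u\rangle\ge-\sigma$ for all $d\in\operatorname{ext}\mathcal F^*$, and let $M=I+uu^T$. Then the width $\hat\tau$ of $M^{-1}\mathcal F$ satisfies*

$$\frac{\tau}{\hat\tau}\le1+2\sigma+\frac\tau2-\frac38\langle z,u\rangle^2 .$$

*Proof.* Put $w=(1+2\sigma)z/\tau+u$. For $\|y\|\le1$ we have

$$w+My=\frac{1+2\sigma}{\tau}\,z\;+\;y\;+\;(1+\langle u,y\rangle)\,u , \tag{5}$$

and $0\le1+\langle u,y\rangle\le2$. The inner products of the three terms on the right with any $d\in\operatorname{ext}\mathcal F^*$ are therefore at least $1+2\sigma$ (by (4)), $-1$ and $-2\sigma$. These bounds sum to zero, so $w+My\in\mathcal F$ by (3). Thus $B(M^{-1}w,1)\subset M^{-1}\mathcal F$, and $1/\hat\tau\le\|M^{-1}w\|$.

The map $M^{-1}$ halves the component along $u$ and fixes $u^\perp$. Hence $\|M^{-1}u\|=\frac12$ and

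$$\|M^{-1}z\|=\sqrt{1-\tfrac34\langle z,u\rangle^2}\le1-\tfrac38\langle z,u\rangle^2 .$$

The triangle inequality gives $\tau/\hat\tau\le(1+2\sigma)\big(1-\frac38\langle z,u\rangle^2\big)+\tau/2$, which implies the claim. $\square$

## 5. Probabilistic Analysis

A *trial* begins at a visit to Step 4(a). It is *accepted* if it ends by going to Step 5, and *abandoned* if it ends by going back to 4(a). Step 4 is reached only after Step 2 has made $\sigma^{-2}$ updates on the current cone. By Lemma 3.1,

$$\text{every trial runs on a cone of width at most }\sigma. \tag{6}$$

For a trial with starting vector $x^0$, on a cone with center $z$, define

$$s=\langle z,x^0\rangle,\qquad W=\begin{cases}ns^2&\text{if }s\ge1/\sqrt n,\\ 0&\text{otherwise.}\end{cases}$$

The first lemma bounds the effect of a trial in terms of $W$ alone, whatever the oracle answers. The two inequalities that open its proof are due to Blum, Frieze, Kannan and Vempala [2].

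**Lemma 5.1.** *Let $\tau$ and $\hat\tau$ be the widths at the starts of two consecutive trials, and let $W$ belong to the first trial. Then*

$$\Big(\frac\tau{\hat\tau}\Big)^{n}\le\exp\Big(\frac5{64}-\frac38W\Big).$$

*Proof.* An update $x^+=x-\langle d,x\rangle d$ following answer (II) satisfies

$$\langle z,x^+\rangle\ge\langle z,x\rangle,\qquad\|x^+\|^2=\|x\|^2-\langle d,x\rangle^2\le(1-\sigma^2)\|x\|^2 . \tag{7}$$

Suppose that $W>0$. By (7), every iterate of the trial satisfies

$$1/\sqrt n\le s\le\langle z,x\rangle\le\|x\|\le1 .$$

In particular, $x$ never vanishes. Nor can the oracle answer (II) $L+1$ times: performing the update after each answer, including the last, would give $\|x\|^2\le e^{-\sigma^2(L+1)}<1/n$. So the trial is accepted, and its final direction $u=x/\|x\|$ has $\langle z,u\rangle\ge s$.

Consequently an abandoned trial has $W=0$ and $\hat\tau=\tau$, and the claim holds for it. An accepted trial has $\langle z,u\rangle^2\ge W/n$, so Lemma 4.1 and (6) give

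$$\frac\tau{\hat\tau}\le1+\frac52\sigma-\frac{3W}{8n}=1+\frac1n\Big(\frac5{64}-\frac38W\Big).$$

Now use $1+t\le e^t$. $\square$

The cone is fixed before $x^0$ is drawn. Conditionally on the past, $s$ is therefore distributed as one coordinate of a uniform unit vector.

**Lemma 5.2.** *Conditionally on everything preceding the trial, $\mathbb E W\ge\frac13$ and $\mathbb EW^2\le\frac32$.*

*Proof.* The density of $s$ is proportional to $(1-s^2)^{(n-3)/2}$ on $(-1,1)$. Equivalently, $s$ is symmetric and $s^2$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distribution. So $V=\sqrt n\,|s|$ has $\mathbb EV^2=1$ and $\mathbb EV^4=3n/(n+2)$. By symmetry,

$$\mathbb EW^2\le\tfrac12\mathbb EV^4\le\tfrac32,\qquad\mathbb EW=\tfrac12\big(1-\mathbb E[V^2;V<1]\big).$$

It remains to show that $\mathbb E[V^2;V<1]\le\frac13$. For $n\ge3$ the density of $V$ is non-increasing. Given $V<1$, the variable $V$ is then stochastically dominated by a uniform variable on $[0,1]$, whose mean square is $\frac13$. For $n=2$ the quantity equals $\frac2\pi\int_0^{\pi/4}2\sin^2\theta\,d\theta=\frac12-\frac1\pi<\frac13$. $\square$

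We can now prove the theorem of [1], in a slightly stronger form.

**Theorem 5.1.** *Let $n\ge2$, suppose that (1) has a solution, and let $\tau_{\mathcal F}$ be the width of the original feasibility cone. The total number $N$ of trials satisfies*

$$\mathbb P(N>k)\le(32n\tau_{\mathcal F})^{-n/4}\,e^{-k/200}\qquad(k=0,1,2,\dots). \tag{8}$$

*In particular, let $0<\delta<1$ and let $T$ be given by (2). With probability at least $1-\delta$, the algorithm returns a solution after at most $\lceil T/2\rceil$ trials. In that event it completes at most $\lceil T/2\rceil$ iterations and begins at most one more. It also makes at most $1024n^2(\lceil T/2\rceil+1)$ separation calls and at most $(1024n^2\ln n+1)\lceil T/2\rceil$ deep-separation calls.*

*Proof.* If $N>k$, let $\tau_k$ be the width at the start of trial $k+1$ and put $\Phi_k=(\sigma/\tau_k)^{n/4}$. Otherwise put $\Phi_k=0$. By (6), $\Phi_k\ge1$ whenever $N>k$, so $\mathbb P(N>k)\le\mathbb E\Phi_k$.

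Suppose that trial $k+1$ takes place, and condition on everything preceding it. Then

$$\Phi_{k+1}\le\Phi_k\exp\Big(\frac5{256}-\frac3{32}W\Big).$$

This follows from Lemma 5.1 if there is a further trial, and from $\Phi_{k+1}=0$ if there is not. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, Lemma 5.2 gives

$$\mathbb E\exp\Big(\frac5{256}-\frac3{32}W\Big)\le e^{5/256}\Big(1-\frac1{32}+\frac{27}{4096}\Big)\le e^{-21/4096}\le e^{-1/200}.$$

If trial $k+1$ does not take place, then $\Phi_k=\Phi_{k+1}=0$. Hence $\mathbb E\Phi_{k+1}\le e^{-1/200}\,\mathbb E\Phi_k$. As $\Phi_0\le(32n\tau_{\mathcal F})^{-n/4}$, this proves (8).

The right side of (8) is at most $\delta$ once

$$k\ge50\,n\ln\frac1{32n\tau_{\mathcal F}}+200\ln\frac1\delta .$$

This threshold is at most $\big(\frac{50}{139}+\frac{200}{4096}\big)T<T/2$, so $k=\lceil T/2\rceil$ suffices. Finally, every completed iteration contains a trial, every iteration makes at most $\sigma^{-2}=1024n^2$ separation calls, and every trial makes at most $L+1$ deep-separation calls. $\square$

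**Remark 5.1.** In the proof in [1], $T$ counts visits to Step 4(a) and is treated as a positive integer, so Theorem 5.1 contains that result. Rounding matters only when $\delta$ is very close to $1$. If $\delta\le0.999$, then $T\ge4$ and $\lceil T/2\rceil+1\le T$, so the unrounded bound (2) covers even the last, incomplete iteration.

**Remark 5.2.** The two proofs share the perceptron bound, the inequalities (7), and the idea of shifting the center. In our notation, the new center used in [1] is $M^{-1}(z+\tau u)$. The proofs differ in two places.

- *The re-scaling.* The proof in [1] identifies $\mathcal F^*$ with the closure of $A^*K^*$ and approximates each extreme ray by a sequence of multipliers. It then transforms and renormalizes these vectors, minimizes $(1+t)/\sqrt{1+3t^2}$ over an interval, and passes to the limit. Identity (5) replaces all of these steps, and the dual of the re-scaled cone never appears.
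- *The probability.* The proof in [1] quotes a spherical cap estimate, derives separate width bounds for good and bad trials, applies a Chernoff bound to the number of good trials, and balances the two rates numerically. Here one inequality covers every trial, and we take its expectation. Bounding this expectation by two moments is the standard device for lower tails of non-negative variables; see Maurer [8].

The second change is what permits the first. In units of $1/n$, Lemma 4.1 allows a loss of $5/64$ per trial. A gain of $3/8$ with probability $1/8$, as in [1], would recover only $3/64$, whereas $\frac38\mathbb EW\ge8/64$.

**Remark 5.3.** Section 6 of [1] also uses *half-deep* oracles, for which answer (II) guarantees only $\langle d,x\rangle\le-\sigma\|x\|/2$, and takes $L=\lceil4\sigma^{-2}\ln n\rceil$. The factor $1-\sigma^2$ in (7) then becomes $1-\sigma^2/4$, and $L+1$ updates still force $\|x\|^2<1/n$. Theorem 5.1 therefore holds for these oracles too, with at most $(L+1)\lceil T/2\rceil$ half-deep calls.
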